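# How parallel are repeatedly nested expectations? Sharp error rates under a deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased estimators of repeatedly nested expectations are attractive because independent copies can run on separate processors. Their running times are heavy-tailed, however, and a parallel computation must wait for its slowest processor. We ask how accurate any estimator can be when each of $P$ non-communicating processors may call the simulator at most $B$ times. We answer this up to constant factors, for every fixed number of nestings $D$ and all $P$ and $B$. Put $\ell=\min\{B,1+\log P\}$. For bounded functions with bounded second derivatives, the minimax error is of order $(PB)^{-1/2}+(B\ell)^{-1}$. For bounded Lipschitz functions, it is of order $(PB)^{-1/2}\log^D B+(B\ell)^{-1/2}\log^{D-1}B$. Hence, at accuracy $\varepsilon$, linear speedup lasts up to $\varepsilon^{-1}\log(1/\varepsilon)$ processors in the first case. In the second case, polynomially many processors give a speedup of only $\log^3(1/\varepsilon)$. Our estimator uses recursive polynomial approximation on a fixed sampling tree. The lower bounds allow adaptive sampling and rest on Cantor measures and Riesz products.

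## 1 Introduction

Ordinary Monte Carlo parallelizes perfectly. If $P$ processors each average $B$ samples, the pooled error is of order $(PB)^{-1/2}$, even when $B=1$.

This paper asks what remains of that property for a repeatedly nested expectation (RNE). Let $(y^{(0)},\dots,y^{(D)})$ be a process with law $\pi$, and let $g_0,\dots,g_D$ be known functions. Following Rainforth et al. (2018), set

$$\gamma_D(y^{(0:D-1)})=\mathbf E\big[g_D(y^{(0:D)})\mid y^{(0:D-1)}\big],$$

$$\gamma_d(y^{(0:d-1)})=\mathbf E\big[g_d\big(y^{(0:d)},\gamma_{d+1}(y^{(0:d)})\big)\mid y^{(0:d-1)}\big],\qquad 0\le d<D.$$

The target is the number $\gamma_0$. Examples come from optimal stopping, credit risk and experimental design.

Syed and Wang (2023) constructed an unbiased estimator of $\gamma_0$, called READ. It reaches accuracy $\varepsilon$ at expected cost $O(\varepsilon^{-2})$ when each $g_d$ has a bounded second derivative in its last component (the LBS case). It comes arbitrarily close to this exponent when the $g_d$ are Lipschitz in that component (the LBL case). They emphasize that unbiased copies can be computed without communication, and they run READ on 500 processors. In their depth-four experiment the average processor needs 44.5 seconds, while the slowest needs 299.8.

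Stopping the slow runs introduces a bias that averaging cannot remove. This raises a question about the RNE itself:

> With $P$ processors that do not communicate, each limited to $B$ simulator calls, how accurately can $\gamma_0$ be estimated?

With $\ell=\min\{B,1+\log P\}$, we prove that the minimax root-mean-square error (rMSE) is of order

$$\frac1{\sqrt{PB}}+\frac1{B\ell}\quad\text{(LBS)},\qquad\qquad \frac{\log^DB}{\sqrt{PB}}+\frac{\log^{D-1}B}{\sqrt{B\ell}}\quad\text{(LBL)}.$$

The first terms are the familiar multilevel rates. The second terms are the price of the deadline. Three consequences stand out.

First, in the LBS case one can finish within $O(\varepsilon^{-1}/\log(1/\varepsilon))$ calls per processor at every depth, while keeping the total work $O(\varepsilon^{-2})$. With polynomially many processors this is optimal. The longest run of READ typically needs at least order $\varepsilon^{-2+2^{1-D}}$ calls.

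Second, the LBS and LBL cases have almost the same sequential cost but very different parallel costs. In the LBL case, linear speedup ends at about $\log^2(1/\varepsilon)\log\log(1/\varepsilon)$ processors.

Third, letting $P\to\infty$ identifies the least worst-case bias attainable with $B$ calls. It is of order $B^{-2}$ in the LBS case and $B^{-1}\log^{D-1}B$ in the LBL case. This is an analogue of Jackson's approximation theorem for RNEs, in which each Lipschitz nesting after the first costs exactly one logarithm.

The remainder of this section reviews earlier work and fixes the model. Section 2 gives the estimator and the theorems, Section 3 compares completion times, and Section 4 discusses limitations. The main proofs are in the Appendix.

### 1.1 Related work

READ builds on multilevel Monte Carlo (Giles, 2008) and its randomized form (Rhee and Glynn, 2015; Blanchet and Glynn, 2015). Sun, Wang and Blanchet (2026) derandomize it, and Şen, Hu and Kuhn (2026) study a version with truncated levels. These works bound the total cost.

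The study of parallel replications under a deadline goes back to Glynn and Heidelberger (1991). Closest to our question, Wang, Blanchet and Glynn (2024) compare the completion times of particular biased, unbiased and truncated estimators. We optimize over all estimators.

Unbiased estimation of an approximating polynomial, paired with moment-matching lower bounds, is a method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Tian, Kong and Valiant (2017) and Vinayak et al. (2019) study a population of $P$ coins, each tossed $B$ times. They obtain the Wasserstein rates $1/B$ and $1/\sqrt{B\log P}$ in suitable ranges. For $D=1$, the factor $\ell$ is thus their phenomenon. Our contribution is the complete trade-off at arbitrary depth, against processors that allocate their calls adaptively.

For one nesting and one processor, sharp logarithmic rates are studied by Nguyen (2027) and in two preprints of Dewasurendra (2026a,b) described there. Those works use symmetric perturbations at many scales, together with a reduction to single streams due to Lee and Valiant (2021). Appendices C and D use both ideas. Charging a subproblem by its squared posterior bias resembles the composition argument of Ben-David and Blais (2020). Appendix E relies on an inequality of Bonami, Latała, Nayar and Tkocz (2020), and follows Kazaniecki and Wojciechowski (2014) in differentiating Riesz products to create large $L^1$ norms.

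### 1.2 Notations

We fix $D\ge1$ and an integer smoothness $s\ge1$. Constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $D$ and $s$. Throughout, $P\ge1$ and $B\ge2$ are integers and $\ell=\min\{B,1+\log P\}$. A *history* is a vector $y^{(0:d-1)}=(y^{(0)},\dots,y^{(d-1)})$. Integrals over $\mathbb T=\mathbb R/2\pi\mathbb Z$ use normalized Lebesgue measure. We write TV for total variation distance.

### 1.3 Assumptions

A *link* is a function $f:\mathbb R\to[-1,1]$ whose $(s-1)$-th derivative exists and is 1-Lipschitz. The class $\mathcal G_s$ consists of the measurable families $g=(g_0,\dots,g_D)$ such that $|g_D|\le1$ and every $g_d(y^{(0:d)},\cdot)$ with $d<D$ is a link. Thus $s=1$ and $s=2$ are bounded versions of the LBL and LBS conditions.

The law $\pi$ is unknown. A *call* to the simulator takes a history and returns a fresh, independent draw of the next coordinate. We count calls only.

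In a *$(P,B)$-scheme*, each of $P$ processors makes at most $B$ calls. It may choose them using $g$, its own earlier answers, and a shared random seed that is independent of the simulator. The output is any measurable function of the seed and all the answers. The minimax error is

$$\mathcal E_s(P,B)=\sup_{g\in\mathcal G_s}\ \inf_{(P,B)\text{-schemes}}\ \sup_\pi\ \big(\mathbf E[(\hat\gamma-\gamma_0)^2]\big)^{1/2}.$$

The optimal completion time $B_s(P,\varepsilon)$ is the least $B\ge2$ with $\mathcal E_s(P,B)\le\varepsilon$.

## 2 Algorithm, estimator, and theoretical results

### 2.1 Preliminary analysis

With many processors, one copy of an estimator may have a very large variance, provided its bias is small. The following definition tracks this exchange.

**Definition 2.1.** Let $n\ge1$. A function $F$ of histories has *order $n$* if $|F|\le1$ and, for every real $m\ge n$, there is a procedure with the following property. Given any history $h$, it makes at most $m$ calls and returns an unbiased estimate of $F(h)$ with variance at most $e^{n^2/m}-1$.

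A function of order $n$ also has every larger order. For $m\ge n^2$ the variance is $O(n^2/m)$, as in ordinary Monte Carlo. For $n\le m<n^2$ the estimate is still unbiased, at an exponential price in variance. The notion is stable under the operations that build an RNE.

**Lemma 2.2.**

(a) The function $\gamma_D$ has order $2$.

(b) If $G(y^{(0:d)})$ has order $n$, then $\mathbf E[G(y^{(0:d)})\mid y^{(0:d-1)}]$ has order $4n$.

(c) Let $F_0,\dots,F_J$ have orders $n_0,\dots,n_J$. Let $p$ be a real polynomial of degree at most $k_j$ in $x_j$, where $k_j\ge1$, whose coefficients are known functions of the history. If $|p|\le1$ on $[-2,2]^{J+1}$, then $p(F_0,\dots,F_J)$ has order $4\sum_jk_jn_j$.

The estimator in (c) is the *polarization* of $p$. One takes $k_j$ independent estimates of each $F_j$ and replaces $x_j^r$ by the average of all products of $r$ distinct estimates of $F_j$.

### 2.2 Recursive polynomial algorithm for general $D$

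Composing one polynomial per depth would multiply the degrees. We instead expand each $\gamma_d$ into levels and give each level its own variable:

$$\gamma_d=A_d\sum_{j\ge0}2^{-sj}F_{d,j}.\tag{1}$$

An expensive level has a small coefficient, so its variable needs only a low degree.

Fix a real even Schwartz function $\varphi$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. For a link $f$ and $\omega\ge1$, put

$$f_\omega(z)=\int_{\mathbb R} f(z-x/\omega)\varphi(x)\,dx.$$

At depth $D$, expansion (1) has the single term $F_{D,0}=\gamma_D$, with $A_D=1$ and order $n_{D,0}=2$. Suppose depth $d+1$ has been constructed, and fix $J\ge0$. Below, $j$ ranges over $0,\dots,J$, except that only $j=0$ occurs when $d=D-1$. Put

$$k_j=\lceil4eA_{d+1}2^{J-sj}\rceil+s+J-j.\tag{2}$$

With $f=g_d(y^{(0:d)},\cdot)$, expand $f_{2^J}(A_{d+1}\sum_j2^{-sj}x_j)$ in a Taylor series at the origin. Let $p_J$ consist of the terms of degree less than $k_j$ in each $x_j$, and let $p_{-1}=0$. Define

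$$\Delta_{d,J}=\frac{2^{sJ}}{A_d}(p_J-p_{J-1}),\qquad F_{d,J}=\mathbf E\big[\Delta_{d,J}\big((F_{d+1,j})_j\big)\mid y^{(0:d-1)}\big],\qquad n_{d,J}=16\sum_jk_jn_{d+1,j}.$$

**Theorem 2.3.** The constants $A_d$ can be chosen, depending only on $D$ and $s$, so that for all $d<D$:

- expansion (1) holds;
- $F_{d,J}$ has order $n_{d,J}$;
- $n_{d,J}\le C2^J(J+1)^{\kappa_d}$, where $\kappa_d=D-1-d$ if $s=1$ and $\kappa_d=0$ if $s\ge2$.

The corresponding procedure is as follows.

> **Algorithm 1.** Input: depth $d$, level $J$, history $h$, budget $m\ge n_{d,J}$. Output: an unbiased estimate of $F_{d,J}(h)$.
>
> 1. If $d=D$, return the average of $\lfloor m\rfloor$ independent samples of $g_D$.
> 2. Put $n=n_{d,J}/4$. If $m\le2n^2$, set $(R,m')=(1,m/2)$. Otherwise set $(R,m')=(\lfloor m/(2n^2)\rfloor,n^2)$.
> 3. Repeat $R$ times independently:
>    - Draw $y^{(d)}$ given $h$.
>    - For each $j$, run Algorithm 1 independently $k_j$ times with inputs $d+1$, $j$, $(h,y^{(d)})$ and $4m'n_{d+1,j}/n$.
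>    - Evaluate the polarization of $\Delta_{d,J}$ at the results.
> 4. Return the average of the $R$ values.

It remains to divide a processor's budget among the levels. Put $a_j=A_0 2^{-sj}$ and $n_j=C2^j(j+1)^{\kappa_0}$, with $C\ge1$ from Theorem 2.3. Let $J$ be the largest index with $n_J\le\frac14\sqrt{B\ell}$, and set

$$m_j=B\left(\frac{a_jn_j}{2\sum_{i\le J}a_in_i}+\frac{2^{j-J}}4\right),\qquad0\le j\le J.\tag{3}$$

Each processor estimates every $F_{0,j}$ independently with budget $m_j$ and returns the sum of these estimates with weights $a_j$. **Our estimator is the average of the $P$ returned numbers.** If no index $J$ exists, it is $0$. The shape of each processor's sampling tree is fixed in advance and does not depend on $g$ or $\pi$.

### 2.3 Theoretical guarantees

The estimator above attains both upper bounds below. The lower bounds also hold for the mean absolute error.

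#### 2.3.1 The LBS case

**Theorem 2.4.** Let $s\ge2$. For all $P\ge1$ and $B\ge2$,

$$\mathcal E_s(P,B)\asymp\frac1{\sqrt{PB}}+\frac1{(B\ell)^{s/2}}.$$

**Corollary 2.5.** For small $\varepsilon$, uniformly in $P$,

$$B_2(P,\varepsilon)\asymp\frac{\varepsilon^{-2}}P+\frac{\varepsilon^{-1}}{1+\log P}+\varepsilon^{-1/2}.$$

Linear speedup, meaning $B_2(P,\varepsilon)\asymp B_2(1,\varepsilon)/P$, holds if and only if $P=O(\varepsilon^{-1}\log(1/\varepsilon))$.

*Proof.* Use $1/\ell\asymp1/B+1/(1+\log P)$ and require each term in Theorem 2.4 to be $O(\varepsilon)$. The first term of $B_2$ dominates exactly when $P/(1+\log P)=O(\varepsilon^{-1})$. ∎

#### 2.3.2 The LBL case

**Theorem 2.6.** For all $P\ge1$ and $B\ge2$,

$$\mathcal E_1(P,B)\asymp\frac{\log^DB}{\sqrt{PB}}+\frac{\log^{D-1}B}{\sqrt{B\ell}}.$$

**Corollary 2.7.** Put $\lambda=\log(1/\varepsilon)$. For small $\varepsilon$, uniformly in $P$,

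$$B_1(P,\varepsilon)\asymp\frac{\varepsilon^{-2}\lambda^{2D}}P+\frac{\varepsilon^{-2}\lambda^{2D-2}}{1+\log P}+\varepsilon^{-1}\lambda^{D-1}.$$

Linear speedup holds if and only if $P=O(\lambda^2\log\lambda)$. If $\log P\asymp\lambda$, the speedup $B_1(1,\varepsilon)/B_1(P,\varepsilon)$ is of order $\lambda^3$.

*Proof.* Theorem 2.6 gives $c\varepsilon^{-1}\le B_1\le C\varepsilon^{-3}$, so only budgets with $\log B\asymp\lambda$ matter. Now argue as for Corollary 2.5. The first term dominates exactly when $P/(1+\log P)=O(\lambda^2)$. ∎

#### 2.3.3 Bias and running time

The theorems also describe single copies of an estimator. In the next statement, "bounded" means bounded uniformly over $g\in\mathcal G_s$ and $\pi$.

**Corollary 2.8.**

(a) Consider estimators that make at most $B$ calls and have bounded variance, where the bound may depend arbitrarily on $B$. Their least worst-case bias is of order $B^{-s}$ for $s\ge2$, and of order $B^{-1}\log^{D-1}B$ for $s=1$.

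(b) For $0<q<s$, there is an unbiased estimator with bounded variance whose cost has a bounded $q$-th moment. For $q>s$ there is none.

*Proof.* (a) For the upper bound, use one processor's output with $\ell=B$. Its bias is bounded in Appendix B.3. For the lower bound, average $P$ independent copies and let $P\to\infty$ in Theorems 2.4 and 2.6.

(b) For $q<s$, use the randomization of Rhee and Glynn (2015). Choose level $j$ with probability $w_j\propto2^{-(s+q)j}$, estimate $F_{0,j}$ with budget $n_j^2$, and multiply by $a_j/w_j$. The second moment is at most $e\sum_j a_j^2/w_j<\infty$, and the mean is $\gamma_0$ by (1). The $q$-th moment of the cost is at most $\sum_jw_jn_j^{2q}<\infty$.

Conversely, given such an estimator, abort it after $B$ calls and return $0$ in that event. By the Cauchy–Schwarz and Markov inequalities, the bias is $O(B^{-q/2})$. Hence $\mathcal E_s(\lceil B^q\rceil,B)=O(B^{-q/2})$. The theorems bound this error below by a multiple of $(B\log B)^{-s/2}$, so $q\le s$. ∎

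## 3 Comparison with existing estimators

Consider the LBS case, with each independent replication kept on one processor. Every run of READ makes at least $2^N$ calls, where $N$ is a geometric variable drawn at depth $D-1$ and $\mathbf P(N\ge j)=2^{-kj}$. Theorem 2.2 of Syed and Wang (2023) requires $1/k>1-2^{-D}$. Among $n$ runs, with probability at least $1-1/e$, some run makes at least $n^{1/k}/2$ calls. Taking $n\asymp\varepsilon^{-2}$ gives the second row below.

| Method | Total calls | Calls on the slowest processor |
|---|---|---|
| Nested Monte Carlo (Rainforth et al., 2018) | $\varepsilon^{-2-D}$ | at least $\varepsilon^{-D}$ |
| READ | $\varepsilon^{-2}$ in expectation | at least $\varepsilon^{-2+2^{1-D}}$ with constant probability |
| Section 2.2, with $P\asymp\varepsilon^{-1}\log(1/\varepsilon)$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}/\log(1/\varepsilon)$ |

The same calculation shows that the cost of READ has an infinite moment of order $2^D/(2^D-1)$. Corollary 2.8(b) gives unbiased estimators with any prescribed cost moment below $2$, at every depth.

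## 4 Further discussions

The lower bounds measure the price of not sharing trajectories. If processors can pass histories to one another, a fixed sampling tree with $N$ calls can be generated one depth at a time, using at most $N/P+D+1$ calls per processor. Replaying a common simulator seed is another way to share histories, and it also lies outside our model. In the worst Lipschitz case, some such sharing is necessary for polynomially many processors to give a polynomial speedup.

Our results concern simulator calls and bounded functions, whereas Syed and Wang allow unbounded functions under moment conditions. The constants are large and grow with $D$. We do not account for the arithmetic needed to build and evaluate the polynomials, and we make no claim about practical running times.

Finally, the hard Lipschitz links oscillate at many scales and depend on $(P,B)$. Our upper bound covers optimal stopping with bounded rewards, but we do not determine the exact logarithmic factors for the particular link $\max$.

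## Appendix A. Auxiliary results

We use three classical facts.

- **Bernstein.** A trigonometric polynomial $f$ of degree at most $n$ satisfies $\|f'\|_\infty\le n\|f\|_\infty$ and $|f(x+\mathrm iy)|\le e^{n|y|}\|f\|_\infty$. The first inequality also holds for bounded functions on $\mathbb R$ with spectrum in $[-n,n]$.
- **Jackson.** A 1-Lipschitz function on $\mathbb T$ is uniformly within $C/n$ of a trigonometric polynomial of degree at most $n$.
- **Landau–Kolmogorov.** Every link is $C$-Lipschitz.

**Theorem A.1** (Bonami et al., 2020, Theorem 2). There is an absolute constant $c_1>0$ with the following property. Let $\nu_j$ be positive integers with $\nu_{j+1}\ge3\nu_j$, and put $R_0=1$ and $R_j(x)=\prod_{i=1}^j(1+\cos\nu_ix)$. Then, for all real $v_0,\dots,v_L$,

$$\int_{\mathbb T}\Big|\sum_{j=0}^Lv_jR_j\Big|\ge c_1\sum_{j=0}^L|v_j|.$$

**Lemma A.2.** If $p$ has degree at most $k$ and $|p|\le1$ on $[-2,2]$, then $|p^{(r)}(x)|/r!\le4^r\binom kr$ for $|x|\le1$ and $0\le r\le k$.

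*Proof.* The case $r=0$ is clear. On the disc $|z|\le3/2$, the derivative of $\arccos(z/2)$ has modulus less than $1$. Bernstein's inequality for $p(2\cos\theta)$ therefore gives $|p(z)|\le e^{k|z-x|}$ when $|z-x|\le1/2$. Cauchy's estimate with radius $r/(2k)$ yields the bound $e^{r/2}(2k/r)^r\le4^r\binom kr$. ∎

**Lemma A.3.** Let $f$ be a link, $\omega\ge1$, and $a_0,\dots,a_J>0$. Let $k_j\ge\max\{s,4e\omega a_j\}$ be integers. Let $p$ consist of the Taylor terms of $f_\omega(\sum_ja_jx_j)$ at $0$ of degree less than $k_j$ in each $x_j$. Then, on $[-2,2]^{J+1}$,

$$\Big|p(x)-f\Big(\sum_ja_jx_j\Big)\Big|\le C\omega^{-s}\prod_j(1+2^{-k_j}).$$

*Proof.* The kernel $\varphi$ has integral $1$ and vanishing moments of every positive order. Taylor's theorem thus gives $\|f-f_\omega\|_\infty\le C\omega^{-s}$. Also $\|f_\omega^{(s)}\|_\infty\le\|\varphi\|_1$, so Bernstein's inequality gives $\|f_\omega^{(r)}\|_\infty\le\|\varphi\|_1\omega^{r-s}$ for all $r\ge s$.

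Put $G(x)=f_\omega(\sum_j a_jx_j)$, and let $\mathcal R_j$ be the Taylor remainder operator of order $k_j$ in $x_j$. These operators commute, and $p=\prod_j(I-\mathcal R_j)G$. For a nonempty index set $S$, the integral form of the remainder in each variable of $S$ gives

$$\Big|\prod_{j\in S}\mathcal R_j\,G\Big|\le\|\varphi\|_1\omega^{-s}\prod_{j\in S}\frac{(2\omega a_j)^{k_j}}{k_j!}\le\|\varphi\|_1\omega^{-s}\prod_{j\in S}2^{-k_j}.$$

Sum over $S$. ∎

## Appendix B. Proof of the upper bounds

### B.1 Proof of Lemma 2.2

(a) The average of $\lfloor m\rfloor$ samples has variance at most $2/m\le e^{4/m}-1$.

(b) Let $m\ge4n$. Suppose first that $m\le2n^2$. Draw one $y^{(d)}$ and estimate $G$ with budget $m/2$. Since $|G|\le1$, the total variance is at most $e^{2n^2/m}$. As $2n^2/m\ge1$, this is at most $e^{16n^2/m}-1$.

Now suppose $m>2n^2$. One draw followed by an estimate with budget $n^2$ costs at most $2n^2$ and has variance at most $e$. The average of $\lfloor m/(2n^2)\rfloor$ copies has variance at most $4en^2/m\le e^{16n^2/m}-1$.

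(c) Put $n=\sum_jk_jn_j$ and let $m\ge4n$. Take independent estimates $X_{j,1},\dots,X_{j,k_j}$ of each $F_j$, with budget $mn_j/n$ apiece. The total cost is at most $m$, and their variances satisfy $v_j\le e^{n_jn/m}-1$.

The polarization is the unique polynomial that is affine in every input, symmetric within each block, and equal to $p$ when the inputs within each block coincide. It can therefore be computed from the Taylor expansion of $p$ about any point. Expanding about $(F_j)_j$, with coefficients $c_r$, it equals

$$\sum_rc_r\prod_j\left[\binom{k_j}{r_j}^{-1}\sum_{|S|=r_j}\ \prod_{i\in S}(X_{j,i}-F_j)\right].$$

Distinct products of the centered variables are orthogonal, so the mean is $c_0=p(F_0,\dots,F_J)$. Lemma A.2, applied to one variable at a time, gives $|c_r|\le\prod_j4^{r_j}\binom{k_j}{r_j}$. Hence the variance is

$$\sum_{r\ne0}c_r^2\prod_j\frac{v_j^{r_j}}{\binom{k_j}{r_j}}\le\prod_j(1+16v_j)^{k_j}-1\le\prod_j(1+v_j)^{16k_j}-1\le e^{16n^2/m}-1.\qquad∎$$

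### B.2 Proof of Theorem 2.3

We use backward induction on $d$. By (2), $\sum_j2^{-k_j}\le1$. Lemma A.3 then shows that, when all $|x_j|\le2$,

$$\Big|p_J(x)-f\Big(A_{d+1}\sum_j2^{-sj}x_j\Big)\Big|\le C2^{-sJ}.\tag{4}$$

*Order.* Since $f$ is bounded and $C$-Lipschitz, (4) gives $|p_J-p_{J-1}|\le A_d2^{-sJ}$ on this cube for a suitable constant $A_d$. Thus $|\Delta_{d,J}|\le1$ there. Parts (c) and (b) of Lemma 2.2 show that $F_{d,J}$ has order $n_{d,J}$. The resulting procedure is Algorithm 1.

*Expansion.* The partial sums of (1) telescope to $\mathbf E[p_J((F_{d+1,j})_j)\mid y^{(0:d-1)}]$. By (4) and the expansion at depth $d+1$, this is within $C2^{-sJ}$ of $\gamma_d$.

*Growth.* For $d=D-1$ we have $n_{d,J}=32k_0\le C2^J$. For $d<D-1$,

$$n_{d,J}\le C(J+1)^{\kappa_{d+1}}\Big[2^J\sum_{j\le J}2^{-(s-1)j}+\sum_{j\le J}(s+1+J-j)2^j\Big].$$

The bracket is $O(2^J)$ if $s\ge2$, and $O(2^J(J+1))$ if $s=1$. ∎

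### B.3 Upper bounds in Theorems 2.4 and 2.6

If no index $J$ exists, then $B\le C$. Both claimed rates are then bounded below by a constant, and the output $0$ suffices. Assume from now on that $J$ exists.

*Cost.* By (3), $\sum_jm_j\le B$. Since $n_j\le2^{j-J}\sqrt{B\ell}/4$ and $m_j\ge2^{j-J}B/4$, we have

$$m_j\ge n_j,\qquad x_j:=n_j^2/m_j\le2^{j-J}\ell/4.$$

*Bias.* The bias is at most $\sum_{j>J}a_j\le a_J$. The maximality of $J$ and the bound $J\le\log_2B$ give

$$a_J\le C\left(\frac{\log^{\kappa_0}B}{\sqrt{B\ell}}\right)^s.$$

*Variance.* The variance is at most $P^{-1}\sum_{j\le J}a_j^2(e^{x_j}-1)$. When $x_j\le1$, use $e^{x_j}-1\le2x_j$ and the first summand in (3). These levels contribute at most

$$\frac4{PB}\Big(\sum_{j\le J}a_jn_j\Big)^2.$$

The sum is $O(1)$ for $s\ge2$ and $O(\log^DB)$ for $s=1$.

When $x_j>1$, we have $2^{J-j}<\ell$. Since $P\ge e^{\ell-1}$, these levels contribute at most

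$$Ca_J^2\,\ell^{2s}e^{\ell/4}/P\le Ca_J^2.$$

Adding the squared bias proves both upper bounds. ∎

## Appendix C. Tools for the lower bounds

We may assume that $B$ exceeds any fixed constant. Indeed, $\mathcal E_s$ is nonincreasing in $B$, and the claimed rates at two fixed values of $B$ are comparable uniformly in $P$.

Our hard instances are trees with hidden parameters.

- A node of height $0$ with parameter $t$ answers each call with an independent sign of mean $\Gamma_0(t)$.
- A node of height $r\ge1$ with parameter $t$ answers each call by creating a child of height $r-1$. The child's parameter is drawn independently from a law $\mu_t$, which may depend on $r$, and is not disclosed.

Given links $f_r$, the *value* of a node of height $r\ge1$ is

$$\Gamma_r(t)=\int f_r(\Gamma_{r-1}(\theta))\,\mu_t(d\theta).$$

A *strategy* is a deterministic adaptive rule that makes a bounded number of calls to a node and to the descendants created so far. Write $T$ for its transcript, $|T|$ for the number of calls, and $p_T(t)$ for the probability of $T$. This probability is the same for all strategies that can produce $T$.

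Let $q_T(\theta)$ be the corresponding likelihood for one child, and put $\tilde q_T(t)=\int q_T\,d\mu_t$. If $T_i$ is the part of $T$ within the subtree of child $i$, then

$$p_T(t)=\prod_i\tilde q_{T_i}(t),\qquad|T|=\sum_i(1+|T_i|).\tag{5}$$

**Lemma C.1.** Consider a root of height $r\le D$ and two parameters $t_0,t_1$. Suppose one of the following holds:

1. For every strategy with at most $B$ calls, the two transcript laws have TV at most $1/(2P)$.
2. For every strategy with at most $PB$ calls, they have TV at most $1/2$.

Then $\mathcal E_s(P,B)\ge|\Gamma_r(t_0)-\Gamma_r(t_1)|/4$.

*Proof.* Take $g_d(\cdot,z)=f_{r-d}(z)$ for $d<r$. Let $g_r$ be $y^{(r)}$ clipped to $[-1,1]$, and let $g_d=0$ for $d>r$.

For $t\in\{t_0,t_1\}$ and an integer $K$, draw a random law $\pi$ as follows. Grow a tree from a root with parameter $t$, giving each node of positive height $K$ children. Label the non-root nodes with independent uniform numbers in $(0,1)$. Under $\pi$, the coordinates $y^{(0:r-1)}$ are the labels along a uniformly random descending path, and $y^{(r)}$ is a sign drawn at its endpoint. At every other history the simulator returns $0$. The links are bounded and Lipschitz, so induction on the height gives

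$$\mathbf E|\gamma_0-\Gamma_r(t)|\le CK^{-1/2}.$$

Reveal the tree only as it is explored. Almost surely, no processor guesses a label it has not received. The probability that some node is drawn twice, by any processors, is at most $(PB)^2/K$. Until that happens, each draw yields a fresh child with a fresh label. Up to a TV error of $(PB)^2/K$, the processors therefore perform independent explorations of the hidden tree model.

In that model, condition on the seed and the labels, whose law does not involve $t$. The processors become $P$ strategies with independent transcripts. They can also be concatenated into one strategy with at most $PB$ calls. Under either hypothesis, the two joint laws have TV at most $1/2$.

By the triangle inequality, the two mean absolute errors for estimating $\Gamma_r(t)$ sum to at least $(1-\mathrm{TV})|\Gamma_r(t_0)-\Gamma_r(t_1)|$. Let $K\to\infty$. ∎

All our likelihoods will be algebraic or trigonometric polynomials in the parameter, so they extend to $\mathbb C$. For $a\ge0$, call a node *$a$-tame at $z$* if every strategy satisfies

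$$\sum_T|p_T(z)|e^{-a|T|}\le1.$$

At height $0$, this holds whenever $\frac12(|1+\Gamma_0(z)|+|1-\Gamma_0(z)|)\le e^a$. At greater heights it suffices to examine one child.

**Lemma C.2.** If $\sum_T|\tilde q_T(z)|e^{-a|T|}\le e^a$ for every strategy on one child, then the parent is $a$-tame at $z$.

*Proof.* For a partial transcript $h$ of one child, let $\Phi(h)$ be the supremum of $\sum_T|\tilde q_T(z)|e^{-a(1+|T|)}$ over all ways of continuing from $h$. The sum runs over the resulting complete transcripts. By hypothesis, $\Phi(\varnothing)\le1$. Stopping immediately shows that $\Phi(h)\ge|\tilde q_h(z)|e^{-a(1+|h|)}$. For any next call, joining continuations shows that the sum of $\Phi$ over its possible answers is at most $\Phi(h)$.

Now take a strategy on the parent and follow the product of $\Phi$ over the children created so far. It starts at $1$. At each call, its sum over the possible answers does not exceed its current value. Hence $\sum_T\prod_i\Phi(T_i)\le1$, and (5) finishes the proof. ∎

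When the parameter lies in $\mathbb T$, call a node *$(\eta,a)$-tame* if it is $a$-tame at every $z$ with $|\operatorname{Im}z|=\eta$. Shifting the contour of integration then bounds the Fourier coefficients of its likelihoods:

$$\sum_T|\hat p_T(n)|e^{-a|T|}\le e^{-\eta|n|}.\tag{6}$$

**Lemma C.3.** Suppose the root is $(\eta,a)$-tame, its likelihoods have period $2\pi/k$ for a positive integer $k$, and $k\eta\ge aB+2(1+\log P)$. Then condition 1 of Lemma C.1 holds for all $t_0,t_1$.

*Proof.* Only frequencies divisible by $k$ occur. By (6),

$$\mathrm{TV}\le\sum_{j\ne0}\sum_T|\hat p_T(jk)|\le\frac{2e^{aB-k\eta}}{1-e^{-k\eta}}\le\frac{2}{(e^2-1)P^2}\le\frac1{2P}.\qquad∎$$

We also record that, for real $u,y,\xi$ with $|u|\le1/2$ and $|\xi|\le1$,

$$|1+(u+\mathrm iy)\xi|\le(1+u\xi)(1+2y^2\xi^2).\tag{7}$$

## Appendix D. Lower bounds from Cantor measures

This appendix proves the lower bound in Theorem 2.4. It also proves the lower bound in Theorem 2.6, except for the second term when $D\ge2$ and $\ell$ is close to $B$.

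### D.1 The construction

Parameters lie in $[-1/2,1/2]$, and $\Gamma_0(u)=u$. The nodes of positive height constructed here are used only for $s=1$.

Fix $L\ge1$ and put $\delta=\frac34\,4^{-L}$. Let $\mu_0$ be the law of $v=\sum_{j=1}^L4^{-j}\zeta_j$. The digits $\zeta_j$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The variables $\psi_j=2\zeta_j^2-1$ are independent fair signs. Two support points whose digits first differ at position $j$ are at least $4^{-j}/3$ apart, so $v$ determines its digits. Define

$$\Psi=\delta\sum_j4^j\psi_j,\qquad\mu_u=(1+u\Psi)\mu_0,\qquad G(v)=\frac18\sum_j4^{-j}\psi_j.$$

We have $|\Psi|\le1$, so $\mu_u$ is a probability law. At two points as above, the values of $G$ differ by at most $4^{-j}/3$. Thus $G$ extends to a 1-Lipschitz function $\mathbb R\to[-1,1]$.

Put $\beta=\delta L/8\le1$. Then $\int G\,d\mu_u=\beta u$. Use $\mu_u$ at every height, with the links $f_r(z)=\beta^{r-1}G(z/\beta^{r-1})$. This gives

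$$\Gamma_r(u)=\beta^ru.\tag{8}$$

Each nesting thus multiplies the slope by order $\delta L$. The next lemma shows that it multiplies the information per call by only $O(\delta^2)$.

**Lemma D.1.** There is an absolute constant $C_*\ge1$ such that the following holds with $\alpha_r=(C_*\delta^2)^r$. For a node of height $r$ and $|u|\le1/2$:

(a) the Fisher information of any strategy at $u$ is at most $4\alpha_r\mathbf E_u|T|$;

(b) the node is $8\alpha_ry^2$-tame at $u+\mathrm iy$ whenever $|y|\le1/3$.

*Proof.* For one child, $\tilde q_T(u)=\tilde q_T(0)(1+u\xi_T)$, where $\xi_T=\mathbf E_0[\Psi\mid T]\in[-1,1]$. By (5),

$$p_T(u)=p_T(0)\prod_i(1+u\xi_i),\qquad \xi_i=\xi_{T_i}.\tag{9}$$

The same product formula holds at height $0$, with $\xi_i$ the observed signs. Put $V=\sum_i\xi_i^2$ and $\Lambda(u)=\log p_T(u)$. Then $|\Lambda''|\le4V$ on $[-1/2,1/2]$. Differentiating $\sum_Tp_T(u)=1$ twice gives

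$$\mathbf E_u[\Lambda'(u)^2]=-\mathbf E_u[\Lambda''(u)]\le4\mathbf E_uV.\tag{10}$$

*Part (a).* It suffices to prove $\mathbf E_uV\le\alpha_r\mathbf E_u|T|$. This is clear for $r=0$. Assume it at height $r-1$, and consider a strategy on a single child of that height, with parameter $v\sim\mu_0$. For the moment, let $V$ and $\Lambda$ refer to this child, and put $Z=\sqrt V+|\Lambda'(v)|$.

Fix $j$, and write $\sigma=4^{-j}$ and $v_0=v-\sigma\zeta_j$. Given $T$ and the other digits, the conditional mean of $\psi_j$ is

$$\frac{q_T(v_0+\sigma)+q_T(v_0-\sigma)-2q_T(v_0)}{q_T(v_0+\sigma)+q_T(v_0-\sigma)+2q_T(v_0)}.\tag{11}$$

Suppose $\sigma Z\le1$. On $[v_0-\sigma,v_0+\sigma]$ we have $|\Lambda'|\le Z+8\sigma V\le9Z$. Hence, on this interval,

$$q_T\le e^{18}q_T(v),\qquad |q_T''|\le85e^{18}Z^2q_T(v).$$

The denominator of (11) is at least $q_T(v)$, so its modulus is at most $C\sigma^2Z^2$. In all cases its modulus is at most $1$. Taking conditional expectations given $T$ and summing over $j$,

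$$|\xi_T|\le C\delta\,\mathbf E_0\Big[\sum_j\min\{4^j,4^{-j}Z^2\}\,\Big|\,T\Big]\le C\delta\,\mathbf E_0[Z\mid T].$$

Conditionally on $v$, inequality (10) and the inductive hypothesis apply to the child. They give $\mathbf E_0Z^2\le10\alpha_{r-1}\mathbf E_0|T|$. Since $\frac12\le d\mu_u/d\mu_0\le\frac32$, a large enough absolute constant $C_*$ gives

$$\mathbf E_u\xi_T^2\le\alpha_r\mathbf E_u|T|\tag{12}$$

for every strategy on a single child with parameter drawn from $\mu_u$.

For a strategy on the parent, generate all potential children, their subtrees and their signs in advance. Given everything outside child $i$, the strategy acts on that child as a single-child strategy. Apply (12) conditionally and sum over $i$. This completes the induction.

*Part (b).* At height $0$, use (7). For $r\ge1$, take a single-child strategy and apply (12) to its truncation after $m=\lfloor1/\alpha_r\rfloor$ calls. Since $|\xi_T|\le1$,

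$$\mathbf E_u\xi_T^2\le\alpha_r\mathbf E_u\min\{|T|,m\}+\mathbf P_u(|T|>m)\le2\mathbf E_u\min\{1,\alpha_r|T|\}.$$

With $a=8\alpha_ry^2$, inequality (7) gives

$$\sum_T|\tilde q_T(u+\mathrm iy)|e^{-a|T|}\le\mathbf E_u\big[e^{-a|T|}+4y^2\min\{1,\alpha_r|T|\}\big]\le1.$$

The last step uses $8y^2\le1$ and $1-e^{-x}\ge x/2$ on $[0,1]$. Now apply Lemma C.2. ∎

### D.2 The first terms

Put $N=PB$ and suppose $\alpha_rN\ge1$. By Lemma D.1(a) and Cauchy–Schwarz, a strategy with at most $N$ calls has $\sum_T|p_T'(u)|\le2\sqrt{\alpha_rN}$. Condition 2 of Lemma C.1 therefore holds for $t_0=0$ and $t_1=\frac12(\alpha_rN)^{-1/2}$. By (8), the two values differ by at least $cL^r/\sqrt N$.

Taking $r=0$ gives $\mathcal E_s\ge c/\sqrt{PB}$ for every $s$. For $s=1$, take $r=D$ and the largest $L$ with $\delta^{2D}N\ge1$. Then $L\ge c\log B$, so $\mathcal E_1\ge c\log^DB/\sqrt{PB}$.

### D.3 The second terms

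Let $r\le D-1$, and suppose $\rho:=\delta^{-r}\sqrt{\ell/B}\le1$. Put $k=\lceil(C_*^r+2)\ell\rceil$.

Form a root of height $r+1$ with parameter $t\in\mathbb T$. Each child has an angle $\theta$ with density $1+\cos k(\theta-t)$, and behaves as the node of height $r$ from D.1 with parameter $u=\frac\rho4\cos\theta$.

*Indistinguishability.* If $|\operatorname{Im}\theta|=1$, then $|\operatorname{Re}u|\le1/2$ and $|\operatorname{Im}u|\le\rho/3$. By Lemma D.1(b), a child parametrized by $\theta$ is $(1,a)$-tame with $a=\alpha_r\rho^2=C_*^r\ell/B$. In this parametrization,

$$\tilde q_T(t)=\int_{\mathbb T} q_T(x+t)(1+\cos kx)\,dx.$$

This is an average of real translates, so Lemma C.2 shows that the root is also $(1,a)$-tame. Its likelihoods have period $2\pi/k$.

If $\ell=1+\log P$, Lemma C.3 applies. If $\ell=B$, then $k>B$. By (9), each $q_T$ with $|T|\le B$ then has degree less than $k$ in $\theta$, so $\tilde q_T$ does not depend on $t$. In both cases condition 1 of Lemma C.1 holds.

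*Separation.* By (8), a child has value $b\cos\theta$, where

$$b=\beta^r\rho/4=\tfrac14(L/8)^r\sqrt{\ell/B}\le1.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-\frac34,\frac34]$. For a small enough constant $c'$, the function

$$f(z)=c'(b/k)^s\chi(z/b)\cos\big(k\arccos(z/b)\big),$$

extended by zero, is a link. Using it at the root, and noting that $k\ge3$, we get

$$\Gamma_{r+1}(0)-\Gamma_{r+1}(\pi/k)=2c'(b/k)^s\int_{\mathbb T}\chi(\cos\theta)\cos^2(k\theta)\,d\theta\ge c\left(\frac{L^r}{\sqrt{B\ell}}\right)^s.$$

The choice $r=0$ is always allowed. It completes the proof of Theorem 2.4, and of Theorem 2.6 for $D=1$.

Now let $s=1$ and $D\ge2$, and put $\tau=2^{-D}/12$. If $\ell\le B^{1-\tau}$, take $r=D-1$ and the largest $L$ with $\rho\le1$. Then $L\ge c\log B$, which gives the second term of Theorem 2.6 in this range.

## Appendix E. Lower bound from Riesz products

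It remains to prove $\mathcal E_1\ge c\log^{D-1}B/\sqrt{B\ell}$ when $D\ge2$ and $\ell>B^{1-\tau}$. All parameters in this appendix lie in $\mathbb T$.

### E.1 A family of laws that amplifies slopes

For integers $Q\ge4$ and $L\ge1$, put $\epsilon_j=(-1)^j$ and

$$W_u(x)=\prod_{j=1}^L\big(1+\cos(Q^j(x+\epsilon_ju))\big),\qquad\dot W=\partial_uW_u\big|_{u=0}.$$

**Lemma E.1.** There are absolute constants $Q\ge4$ and $c_0>0$ such that, for every $L$, some 1-Lipschitz $H:\mathbb T\to[-\pi,\pi]$ satisfies $\int H\dot W\ge c_0L$.

*Proof.* Put $X_j=1+\cos Q^jx$, $R_j=X_1\cdots X_j$, $R_0=1$, and

$$F=\sum_{j=1}^L\epsilon_j(R_j-R_{j-1}).$$

Then $\int F=0$. The absolute values of the coefficients of the $R_j$ in $F$ sum to $2L$, so Theorem A.1 gives $\|F\|_1\ge2c_1L$.

Define $H$ by $H(0)=0$ and $H'=-\frac12(\operatorname{sign}F-\int\operatorname{sign}F)$. It is periodic and 1-Lipschitz, and

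$$\int HF'=\tfrac12\|F\|_1\ge c_1L.$$

Next we compare $F'$ with $\dot W=\sum_j\epsilon_jX_j'\prod_{i\ne j}X_i$. Telescoping over the factors with $i>j$ gives

$$\dot W-F'=\sum_{k=1}^LE_k\cos Q^kx,\qquad E_k=\sum_{j<k}(\epsilon_j-\epsilon_k)X_j'\prod_{i<k,\ i\ne j}X_i.$$

Every product of distinct $X_i$ is nonnegative with integral $1$. Hence $\|E_k\|_1\le2\sum_{j<k}Q^j\le3Q^{k-1}$.

Moreover, $E_k$ has degree at most $Q^k/3$. So $E_k\cos Q^kx$ is orthogonal to all trigonometric polynomials of degree at most $Q^k/2$. Jackson's theorem now gives $|\int HE_k\cos Q^kx|\le C/Q$ with an absolute $C$. Thus $\int H\dot W\ge(c_1-C/Q)L$, and we take $Q$ large. ∎

Fix this $Q$. Let $K_M(\theta)=\sum_{|n|<M}(1-|n|/M)e^{\mathrm in\theta}$ be the Fejér kernel. It is nonnegative. For bounded periodic $h$ and $0<w<\pi$, it satisfies

$$\int K_M(\theta)h(M\theta)\,d\theta=\int h,\qquad\int_{w<|\theta|\le\pi}K_M\le\frac C{Mw}.\tag{13}$$

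Say that a node has *type $(M,L)$* if its children are drawn from the probability law

$$\mu_t(d\theta)=K_M(\theta)W_{Mt}(M\theta)\,d\theta.$$

**Lemma E.2.** Let $\eta\ge M^{-1/2}$ and $a\ge1/M$. If the children of a node of type $(M,L)$ are $(4\eta,a)$-tame, then the node is $(\eta,a)$-tame.

*Proof.* Expand the density of $\mu_t$ as $K_M(\theta)$ plus multiples of exponentials $e^{\mathrm i(n\theta+n't)}$. Group these by the largest index $j$ whose cosine is used. In group $j$, the absolute values of the coefficients sum to at most $M2^j$, and

$$|n|\ge\tfrac23MQ^j,\qquad|n'|\le\tfrac43MQ^j.$$

In particular, $4|n|-|n'|\ge MQ^j$. Apply (6) to the child. For $|\operatorname{Im}z|=\eta$, this gives

$$\sum_T|\tilde q_T(z)|e^{-a|T|}\le1+\sum_{j\ge1}M2^je^{-\eta MQ^j}\le1+M\sum_{j\ge1}2^je^{-4^j\sqrt M}.$$

For $M\ge1$ we have $M^2e^{-4^j\sqrt M}\le e^{-4^j}$. The right side is therefore at most $1+1/M\le e^a$. Apply Lemma C.2. ∎

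### E.2 The tree

Put $L=\lceil\tau\log B/\log(2Q)\rceil$ and $Y=(2Q)^L$, so that $B^\tau\le Y\le2QB^\tau$. Define

$$N_0=1,\qquad M_{r+1}=Y^2N_r^2,\qquad N_{r+1}=YM_{r+1}\qquad(0\le r\le D-2).$$

Then $N_r=Y^{3(2^r-1)}$. By the choice of $\tau$, we have $N_{D-1}^2\le CB^{1/4}$.

Let $\Gamma_0(\theta)=\frac14\sin\theta$. Nodes of height $1\le r\le D-1$ have type $(M_r,L)$. The root has height $D$ and type $(M_D,1)$, where

$$M_D=\lceil(16^D+2)\sqrt{B\ell}\rceil.$$

With $k=QM_D$, the children of the root thus have density $K_{M_D}(\theta)(1+\cos k(\theta-t))$.

*Indistinguishability.* Define $\eta>0$ and $a$ by

$$\min\{\eta,\eta^2\}=\frac{1+\log P}B,\qquad a=16^D\,\frac{1+\log P}B.$$

A node of height $0$ is $(y,\min\{y,y^2\})$-tame for every $y>0$. For $y\le1$ this follows from (7), and for $y\ge1$ from $1+\frac14\cosh y\le e^y$. In particular, it is $(4^D\eta,a)$-tame.

Since $\ell>B^{1-\tau}$, we have $\eta^2\ge B^{-\tau}$ and $a\ge B^{-\tau}$. Every $M_r$ is at least $B^\tau$. Applying Lemma E.2 $D$ times shows that the root is $(\eta,a)$-tame.

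The root's likelihoods have period $2\pi/k$. Also $\eta\sqrt{B\ell}=1+\log P$, so $k\eta\ge aB+2(1+\log P)$. By Lemma C.3, condition 1 of Lemma C.1 holds.

*Separation.* Put $S_r=\frac18(c_0L/4)^r$. For large $B$, every $S_r$ is at least $1/8$. We choose the links so that, for $0\le r\le D-1$,

$$\Gamma_r\text{ is a trigonometric polynomial of degree at most }N_r,\qquad|\Gamma_r|\le1,\qquad\Gamma_r'(0)\ge2S_r.\tag{14}$$

This holds for $r=0$. Assume it for some $r\le D-1$. Bernstein's inequality gives $2S_r\le N_r$ and $|\Gamma_r''|\le N_r^2$. Hence $\Gamma_r'\ge S_r$ on the interval $I=\{|\theta|\le1/(8N_r^2)\}$.

Write $M=M_{r+1}$, and note that $M\ge\pi S_r$ for large $B$. Given a 1-Lipschitz $H:\mathbb T\to[-\pi,\pi]$, define $f_{r+1}$ on $\Gamma_r(I)$ by

$$f_{r+1}(\Gamma_r(\theta))=\frac{S_r}MH(M\theta),\qquad\theta\in I,$$

and extend it by constants on both sides. It is 1-Lipschitz and bounded by $\pi S_r/M\le1$, so it is a link. By (13), for every bounded periodic $h$,

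$$\int f_{r+1}(\Gamma_r(\theta))K_M(\theta)h(M\theta)\,d\theta\ge\frac{S_r}M\left(\int Hh-C\|h\|_\infty\frac{N_r^2}M\right).\tag{15}$$

If $r\le D-2$, take $H$ from Lemma E.1 and $h=\dot W$, which satisfies $\|h\|_\infty\le Y$. The derivative $\Gamma_{r+1}'(0)$ is $M$ times the left side of (15). For large $B$,

$$\Gamma_{r+1}'(0)\ge S_r(c_0L-C/Y)\ge2S_{r+1}.$$

The degree of $\Gamma_{r+1}$ is at most $M\sum_{j\le L}Q^j\le N_{r+1}$. This proves (14) at height $r+1$.

Finally, for $r=D-1$, take $H(x)=Q^{-1}\cos Qx$ and $h(x)=2\cos Qx$. The left side of (15) is then $\Gamma_D(0)-\Gamma_D(\pi/k)$. Since $M_D\ge\sqrt B$, for large $B$ we obtain

$$\Gamma_D(0)-\Gamma_D(\pi/k)\ge\frac{S_{D-1}}{M_D}\left(\frac1Q-CB^{-1/4}\right)\ge c\,\frac{\log^{D-1}B}{\sqrt{B\ell}}.$$

Lemma C.1 completes the proof of Theorem 2.6. ∎
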